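# Spread of gradients across inputs on the finite-width edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep random network of finite width, the logarithm of the input–output Jacobian performs a random walk, whose drift vanishes on the finite-width edge of chaos. We ask how far apart the walks of different inputs move in one network. We answer this for tanh networks with Gaussian weights and biases, positive bias variance and fixed width $N\ge3$, as the depth $L$ tends to infinity. On the edge, the variance across inputs is asymptotically a constant multiple of the running maximum of the walk. The walks therefore separate by $L^{1/4}$, although each travels $L^{1/2}$. Their differences converge, in finite-dimensional distributions and conditionally on the maximum, to those of a logarithmically correlated Gaussian field. The relation between variance and maximum holds in the mean throughout the approach to the edge. On the edge, the layer at which the walk peaks also divides the network in two. At a fixed fraction of the depth before it, one input of a fixed batch dominates the gradient of a random read-out; after it, all inputs give asymptotically the same gradient. The position of this layer follows the arcsine law.

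## I. Introduction

Signal propagation in a wide random network has an ordered and a chaotic phase [1, 2]. At finite width the logarithm of a small distance, or of a gradient, fluctuates like a random walk in depth [3]. Caesar [4] computed the drift of this walk to order $1/N$ and identified the finite-width edge of chaos with its zero.

A single network processes many inputs, each with its own walk. Ref. [4] reports that an offset common to the network accounts for about two fifths of the variance. It treats the rest as a noise of variance of order $L/N$, which limits the information about input similarity, and it identifies compression as a second limit. The joint law of the walks is not determined there. Other work on several inputs concerns gradient correlations in rectifier networks [5], or depths at most proportional to the width [6, 7].

The closest results come from random dynamical systems. At zero Lyapunov exponent the distance between two trajectories bursts intermittently. This was described heuristically in Refs. [8, 9], and the associated infinite stationary measure was constructed for stochastic flows [10] and circle maps [11]. For flows with a positive exponent, Dolgopyat, Kaloshin and Koralov [12] proved central limit theorems across initial points, with a deterministic variance linear in time. Their proof needs nearby trajectories to separate quickly, which fails on the edge. We know of no corresponding theorem at zero exponent.

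We prove one for tanh networks of fixed width and positive bias variance. At large depth the noise is proportional to the compression, and both are set by the running maximum of the walk. This gives the joint law of the walks of any finite set of inputs, and shows which inputs contribute to the gradient of each layer.

## II. Model

### A. The walk of one input

Let $\phi=\tanh$ and
$$h_{\ell}=\phi(z_\ell),\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_0=x\in[-1,1]^N .\tag{1}$$
All entries are independent, with $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ and $b_i\sim\mathcal N(0,\sigma_b^2)$. **Throughout, $N\ge3$ and $\sigma_b>0$ are fixed**, and inputs are chosen independently of the network.

Write $A_\ell=\operatorname{diag}(\phi'(z_\ell))W_\ell$ and $A_{k,\ell}=A_\ell\cdots A_{k+1}$. Each input comes with a unit direction $u$. Its walk and the running maximum are
$$X_\ell=\ln|A_{0,\ell}u|,\qquad M_\ell=\max_{0\le k\le\ell}X_k .\tag{2}$$
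Let $u_\ell$ be the direction of $A_{0,\ell}u$. There are a constant $\lambda$ and a bounded function $g$ such that
$$m_\ell=X_\ell-\lambda\ell+g(h_\ell,u_\ell)\tag{3}$$
is a martingale (Supplemental Material, SM, Sec. S2). Ref. [4] uses squared distances, so its drift is $\mu_d=2\lambda$.

We fix a value $\sigma_w=\sigma_c$ at which $\lambda=0$, and call it the edge. For each $\sigma_b>0$ such a value exists at all sufficiently large widths (SM, Sec. S8). Let $\sigma^2>0$ be the long-run variance per layer of the walk on the edge.

### B. Two inputs: compression and noise

Send a second input $x'\ne x$ through the same network, and mark its quantities by primes. Put $d_\ell=|h_\ell-h'_\ell|$ and $a=\ln(1/d_0)$. We define the *compression* and the *noise* by
$$\gamma_\ell=X_\ell-\ln\frac{d_\ell}{d_0},\qquad \mathcal V_\ell=\langle m-m'\rangle_\ell .\tag{4}$$
Thus $\gamma_\ell$ is the number of nats by which a finite distance lags behind an infinitesimal one, the analogue for one pair of the compression in Ref. [4]. The bracket is the sum of the conditional variances of the steps of $m-m'$.

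## III. Results

### A. Noise is proportional to compression

**Theorem 1.** There is a constant $v\in(0,\infty)$, depending only on $N,\sigma_b,\sigma_c$, with the following properties.

(a) On the edge, uniformly over distinct inputs and their directions,
$$\mathbb E\max_{\ell\le L}\Big(|\mathcal V_\ell-2v\gamma_\ell|+|\gamma_\ell-(M_\ell-a)_+|\Big)\le CL^{1/4}.\tag{5}$$

(b) Fix two distinct inputs. Let $L\to\infty$ and $\sigma_w\to\sigma_c$ at any relative rate. Then
$$\mathbb E(X_L-X_L')^2\sim2v\,\mathbb E\gamma_L\sim 2v\,\mathbb E\max_{t\le L}(\sigma B_t+\lambda t),\tag{6}$$
where $B$ is standard Brownian motion. In particular,
$$\mathbb E(X_L-X'_L)^2\sim\begin{cases}v\sigma^2/|\lambda|,&\lambda\sqrt L\to-\infty,\\[2pt] 2v\sigma\sqrt{2L/\pi},&\lambda\sqrt L\to0,\\[2pt] 2v\lambda L,&\lambda\sqrt L\to+\infty.\end{cases}\tag{7}$$

For fixed inputs the quantities compared in Eq. (5) are of order $\sqrt L$, so the relations hold in a typical single network. One constant governs the edge and both of its sides. On the edge, the share of the variance of $X_L$ that is specific to the input falls as $L^{-1/2}$, so the share of the network's offset tends to one.

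The proof (SM, Secs. S3–S5) rests on the following picture. While two inputs are close, their directions align and their walks take almost the same steps. Noise and compression both arise near the layers at which the inputs are far apart, and each grows in proportion to the number of those layers. Since the distance is bounded, every new record of the walk must be absorbed as compression. This last step is Skorokhod's reflection identity [13], and the reflected-walk picture goes back to Refs. [8, 9].

### B. The joint law of the walks

**Theorem 2.** Work on the edge, and let $M_L$ belong to the input $x_0$.

(a) Let $x_0,\dots,x_p$ be distinct inputs, with $p$ fixed and walks $X^0,\dots,X^p$. The inputs and directions may depend on $L$. Suppose that
$$L^{-1/2}\ln\frac1{|x_i-x_j|}\to a_{ij}\in[0,\infty],$$
and put $a_{ii}=\infty$. Then
$$\Big(\frac{M_L}{\sqrt L},\ \Big(\frac{X^i_L-X^0_L}{L^{1/4}}\Big)_{i\le p}\Big)\Rightarrow\big(S,\ (\Psi_i-\Psi_0)_{i\le p}\big).\tag{8}$$
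Here $S$ has the law of $\sigma|B_1|$. Given $S$, the vector $\Psi$ is centred Gaussian with
$$\operatorname{Cov}(\Psi_i,\Psi_j\mid S)=v\min(S,a_{ij}).\tag{9}$$

(b) Fix $x_0$, and let $\nu$ be a distribution of inputs and directions under which no single input has positive probability. For a given network, consider the distribution under $\nu$ of
$$\Big(X_L-\int X_L\,d\nu\Big)\Big/\sqrt{vM_L}.$$
It converges weakly to the standard Gaussian, in probability over networks. Moreover $\operatorname{Var}_\nu(X_L)/M_L\to v$ in probability.

Equations (8) and (9) are the central result (SM, Sec. S6). In unscaled variables the covariance is $v\min\{M_L,\ln(1/|x-x'|)\}$. This describes a logarithmically correlated field, cut off at the random input scale $e^{-M_L}$. The histogram over inputs is Gaussian, but its width differs from network to network at every large depth. That width can be read from the walk of any one input. The theorem also holds with $\ln\|A_{0,L}\|$ in place of $X_L$, because their difference has bounded moments.

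A fourth-root scale with a random variance is classical for centred additive functionals of recurrent walks [14, 15]. Here the random clock is the same for every pair of inputs. Estimates for two inputs therefore determine the law for any number.

### C. Which inputs a layer sees

Add a read-out $y(x)=f\cdot h_L(x)$, with $f$ an independent standard Gaussian vector. For a batch $x_1,\dots,x_p$, let $\nabla^i_k$ be the gradient of $y(x_i)$ with respect to $(W_k,b_k)$. The effective number of contributing inputs is
$$p_k=\Big(\sum_i|\nabla_k^i|\Big)^2\Big/\sum_i|\nabla^i_k|^2\in[1,p].\tag{10}$$

**Theorem 3.** Work on the edge. Fix $p\ge2$ distinct inputs and $t\in(0,1)$, and put $k=\lfloor tL\rfloor$. Let $\ell^*$ be the first layer at which the walk of $x_1$ attains its maximum over $[0,L]$. As $L\to\infty$,
$$p_k-\mathbf 1_{\{k<\ell^*\}}-p\,\mathbf 1_{\{k\ge\ell^*\}}\to0,\qquad \mathbf 1_{\{k\ge\ell^*\}}\frac{|\nabla^i_k-\nabla^1_k|}{|\nabla^1_k|}\to0\tag{11}$$
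in probability, and $\mathbb P(k\ge\ell^*)\to\frac2\pi\arcsin\sqrt t$.

The gradient of layer $k$ collects only the noise generated after that layer, which is proportional to $M_L-M_k$. Before the peak this is of order $\sqrt L$, so the gradient norms are widely separated. After the peak it is zero (SM, Sec. S7).

## IV. Discussion

Zero drift removes the exponential growth or decay of a typical gradient, but it does not make the inputs contribute equally. On the edge, two inputs have Jacobian norms whose logarithms differ by order $L^{1/4}$. By Theorem 1, limiting the compression also limits this imbalance. This gives a second reason, at large depth, for a compression budget such as that of Ref. [4].

Our limit is $L\to\infty$ at fixed width. It does not contradict a noise of order $L/N$ at depths comparable to the width, but it shows that on the edge this growth cannot continue. The constant $v$ is a ratio of two stationary averages, Eq. (S6). We have not found it in closed form or controlled its dependence on $N$. Zero bias, orthogonal weights and trained networks are not covered.

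## Supplemental Material

### S1. Conventions and elementary bounds

Let $\mathcal F_\ell$ be generated by the first $\ell$ layers, and let $\Delta$ denote the increment over one layer. Constants $C,c>0$ are uniform in inputs and directions, and in $\sigma_w$ near $\sigma_c$. Our estimates therefore also hold conditionally after any stopping time. Directions are taken up to sign, with the metric $\vartheta(u,w)=|u\wedge w|/(|u||w|)$.

For one layer put
$$R=(1+\|W\|)^2(1+\|W^{-1}\|)\,e^{2\sqrt N\|W\|+2|b|}.$$
Since $\mathbb P(\|W^{-1}\|>t)\le C/t$, we have $\mathbb ER^{1/2}\le C$.

The difference of two inputs at distance $d$ is multiplied by a secant matrix $\operatorname{diag}(\phi'(\tilde z))W$, with $\tilde z_i$ between $z_i$ and $z_i'$. Let $A,\hat A$ be any two among this matrix and the two Jacobians. From $e^{-2|z|}\le\phi'(z)\le1$ and $|\phi''|\le1$ we get $\|A^{\pm1}\|\le R$ and $\|A-\hat A\|\le Rd$. In particular, distinct inputs stay distinct almost surely. For unit vectors $u,w$ and $y=2R^2(d+\vartheta(u,w))$,
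$$\big|\ln|Au|-\ln|\hat Aw|\big|\le\ln(1+y),\qquad \vartheta(Au,\hat Aw)\le y .\tag{S1}$$

We use two standard facts.

**(F1)** A martingale bounded above by an integrable variable converges almost surely, so its steps tend to zero.

**(F2)** Let $y_j\ge0$ be adapted, with $\mathbb E[\sum_{j>k}y_j\mid\mathcal F_k]\le K$ for all $k\ge0$. Expanding the square gives $\mathbb E(\sum y_j)^2\le\mathbb E\sum y_j^2+2K^2$. If $K<1$, expanding the product gives $\mathbb E\prod(1+y_j)\le(1-K)^{-1}$ (Khas'minskii's lemma).

### S2. One input

**Lemma 1.** The following hold uniformly for $\sigma_w$ in any compact subset of $(0,\infty)$.

(a) Equation (3) defines a martingale for a bounded Lipschitz $g$. Its long-run variance is positive. This variance, $\lambda$ and $g$ depend continuously on $\sigma_w$.

(b) For some $\alpha\in(0,1/20]$ and $\theta<1$,
$$\mathbb E\,\vartheta(A_{0,n}u,A_{0,n}w)^\alpha\le C\theta^n\vartheta(u,w)^\alpha .$$

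(c) For some $\beta>0$, the variable $G_k=\sup_{n\ge k}\|A_{k,n}\|e^{-(X_n-X_k)}$ satisfies $\mathbb EG_k^\beta\le C$.

Part (b) is the analogue of Le Page's contraction estimate for products of independent matrices [16].

*Proof.* (a) Given $(h,u)$, the rows of $(Wh+b,Wu)$ are independent centred Gaussians. Their covariance is bounded and has determinant at least $\sigma_b^2\sigma_w^2/N$. The next state and the step $\Delta X$ are functions of these rows.

Such Gaussian densities have a common positive lower bound and depend smoothly on the covariance. Hence the kernel $\mathcal P$ of the chain $(h_\ell,u_\ell)$ satisfies Doeblin's condition and is Lipschitz in total variation. The mean step $\bar s(h,u)$ is also Lipschitz. Let $\lambda$ be its stationary mean, and set
$$g=\sum_{n\ge0}\mathcal P^n(\bar s-\lambda)=\lim_n(\mathbb EX_n-n\lambda).$$
The series converges uniformly. The identity $g=\bar s-\lambda+\mathcal Pg$ gives the Lipschitz and martingale properties.

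We have $|\Delta m|\le C+\ln R$ and $\Delta m\le C+\ln\|W\|$. Thus
$$\Delta m\le-1\quad\text{whenever }\|W\|\le c,\tag{S2}$$
and the conditional variances lie between two positive constants. By Doeblin's condition, $\langle m\rangle_n/n$ converges in $L^2$, uniformly, to their stationary mean. This mean, $\lambda$ and $g$ are the uniform limits of the continuous functions $\mathbb E(X_n-n\lambda)^2/n$, $\mathbb EX_n/n$ and $\mathbb EX_n-n\lambda$.

(b) Assume $u\neq\pm w$, and let $w_n$ be the direction of $A_{0,n}w$. The chain formed by $h_n$ and the plane spanned by $u_n,w_n$ also satisfies Doeblin's condition, by the same argument with an orthonormal basis of the plane. The logarithm of the area therefore has a decomposition like Eq. (3), with a bounded correction $g_2$. Consequently
$$Y_n=\ln\vartheta(u_n,w_n)+g_2-g(h_n,u_n)-g(h_n,w_n)$$
has a constant conditional drift $-\kappa$, continuous in $\sigma_w$. Also $Y_n\le C$ and $|\Delta Y|\le C+4\ln R$.

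Let $e$ be a unit bisector of the acute angle between $u_n$ and $w_n$. Consider the event $|b|\le1$, $\|W-ee^{\mathsf T}\|\le\eta$, with $\eta\le1/4$. Its probability is positive and independent of $e$. On it, both lengths are multiplied by at least $c$ and the area by at most $2\eta$. For small $\eta$ this forces $\Delta Y\le-1$, which therefore happens infinitely often.

If $\kappa\le0$, the martingale $Y_n+\kappa n$ is bounded above, contradicting (F1). So $\kappa>0$. Taylor expansion gives $\mathbb E[e^{\alpha\Delta Y}\mid\mathcal F_n]\le1-\alpha\kappa+C\alpha^2<1$ for small $\alpha$. Iteration proves (b).

(c) By Eq. (S1) with $d=0$, $|A_{0,n}w|e^{-X_n}\le\prod_j(1+y_j)$, where $y_{j+1}=2R_{j+1}^2\vartheta(u_j,w_j)$. By (b), the conditional tail sums of $y_j^\alpha$ are at most $C$. For $\beta\le\alpha$ we have $(1+y)^\beta\le1+(\beta/\alpha)y^\alpha$. Apply (F2) with $\beta$ small, and let $w$ run through a basis. ∎

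The martingale invariance principle and Burkholder's inequality now give, as $n\to\infty$ and $\sigma_w\to\sigma_c$,
$$m_{\lfloor nt\rfloor}/\sqrt n\Rightarrow\sigma B_t,\qquad \mathbb E\max_{\ell\le n}|m_\ell|^4\le Cn^2.\tag{S3}$$

### S3. Two nearby inputs

The state is now $s_\ell=(h_\ell,u_\ell,h'_\ell,u'_\ell)$. From here on $w_\ell$ is the direction of $h_\ell-h_\ell'$. Define the bounded mismatch
$$\varrho_\ell=d_\ell+\vartheta(u_\ell,w_\ell)+\vartheta(u'_\ell,w_\ell).$$
By Eq. (S1), and since $g$ is bounded and Lipschitz, the steps from $\ell$ to $\ell+1$ satisfy
$$|\Delta\gamma|+|\Delta m-\Delta m'|\le C\ln(1+R_{\ell+1}^2\varrho_\ell).\tag{S4}$$
The first, second and fourth powers of the right side are at most $C(R_{\ell+1}^2\varrho_\ell)^\alpha$.

**Lemma 2.** There is $\delta\in(0,1)$ such that, for $\sigma_w$ near $\sigma_c$ and $\tau=\inf\{\ell\ge0:d_\ell\ge\delta\}$,
$$\mathbb E\sum_{\ell<\tau}\varrho_\ell^\alpha\le C .$$
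On the edge, $\tau<\infty$ almost surely.

*Proof.* We use a corrected power of the distance, in the manner of Refs. [10, 11]. Put $Y_\ell=\ln d_\ell+g(h_\ell,w_\ell)$. Then
$$\Delta Y=\lambda+I+e,\qquad |e|\le C(R^2d_\ell)^\alpha.$$
Here $I$ is the martingale step of Lemma 1(a) taken from $(h_\ell,w_\ell)$. The error $e$ comes from replacing the Jacobian by the secant matrix, and is bounded by Eq. (S1).

The step $I$ is centred and satisfies Eq. (S2), so $\mathbb E[e^{\alpha I}\mid\mathcal F_\ell]\ge1+3c$. Using $\exp(\alpha e)\ge1+\alpha e$,
$$\mathbb E[e^{\alpha\Delta Y}\mid\mathcal F_\ell]\ge e^{\alpha\lambda}(1+3c-Cd_\ell^\alpha)\ge1+c,$$
provided $d_\ell<\delta$ and both $\delta$ and $|\lambda|$ are small. Hence $c\,\mathbb E\sum_{\ell<\tau\wedge n}e^{\alpha Y_\ell}\le\mathbb Ee^{\alpha Y_{\tau\wedge n}}\le C$. This gives $\mathbb E\sum_{\ell<\tau}d_\ell^\alpha\le C$.

For the angles, the triangle inequality gives
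$$\vartheta(u_\ell,w_\ell)\le\vartheta(A_{0,\ell}u_0,A_{0,\ell}w_0)+\sum_{k<\ell}\vartheta(A_{k+1,\ell}A_{k+1}w_k,\ A_{k+1,\ell}w_{k+1}).$$
Raise to the power $\alpha$ and sum over $\ell<\tau$, keeping only the restriction $k<\tau$ in the double sum. Apply Lemma 1(b) conditionally on $\mathcal F_{k+1}$, and use $\vartheta(A_{k+1}w_k,w_{k+1})\le2R_{k+1}^2d_k$. The result is
$$\mathbb E\sum_{\ell<\tau}\vartheta(u_\ell,w_\ell)^\alpha\le C+C\,\mathbb E\sum_{k<\tau}d_k^\alpha\le C.$$
The same holds for $u'$.

When $\lambda=0$, the martingale $\sum_{k\le\ell\wedge\tau}I_k$ is at most $C-Y_0+\sum_{k\le\tau}|e_k|$, which is integrable. On $\{\tau=\infty\}$ it has infinitely many steps at most $-1$, by Eq. (S2). By (F1) this event is null. ∎

### S4. Sums over the layers

Let $\mathcal C=\{s:d\ge\delta\}$, a compact set. Let $t_0<t_1<\cdots$ be the visits to $\mathcal C$, and put $n_\ell=\#\{j:t_j<\ell\}$. Off the edge a visit time may be infinite. We couple all $\sigma_w$ by using the same standard Gaussians.

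Let $\xi_{\ell+1}$ be either $\gamma_{\ell+1}-\gamma_\ell$ or $\mathcal V_{\ell+1}-\mathcal V_\ell$. In both cases it is continuous in $(s_\ell,\sigma_w)$, and $|\xi_{\ell+1}|\le C(R_{\ell+1}^2\varrho_\ell)^\alpha$.

**Lemma 3.** In each case there is a constant $\bar\xi>0$ such that
$$\mathbb E\max_{\ell\le L}\Big|\sum_{k\le\ell}\xi_k-\bar\xi n_\ell\Big|\le\varepsilon\,\mathbb En_L+C(1+\mathbb En_L)^{1/2}.\tag{S5}$$
Here $\varepsilon=\varepsilon(\sigma_w)$ vanishes at $\sigma_c$ and tends to zero as $\sigma_w\to\sigma_c$.

*Proof. Step 1: mixing of the visits on the edge.* Call a state *regular* if $d>\delta$ and $u,u',w$ are linearly independent. We first show that from every state the next one is regular with positive probability.

The three new directions are those of the columns of a matrix with rows
$$\big(\phi'(z)\eta,\ \phi'(z')\eta',\ \phi(z)-\phi(z')\big).$$
Here $(z,z',\eta,\eta')=(\omega\cdot h+b,\ \omega\cdot h'+b,\ \omega\cdot u,\ \omega\cdot u')$, with $\omega$ a row of $W$ and $b$ its bias.

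Suppose $(c_1,c_2,c_3)$ annihilates all possible rows. Since $h\ne h'$, we can choose $(\omega,b)$ with $0<z<-z'$ and $\eta\eta'\ne0$. Multiply $(\omega,b)$ by $t\to\infty$. The row tends to $(0,0,2)$, so $c_3=0$. Since $\phi'(tz')/\phi'(tz)\to0$, we get $c_1=0$, and then $c_2=0$.

As $N\ge3$, a $3\times3$ minor is therefore a nonzero analytic function of the layer, and is almost surely nonzero. The pair $(z,z')$ has a positive density, so the new distance exceeds $\delta$ with positive probability.

Let $O_n=\{d>\delta+1/n,\ |u\wedge u'\wedge w|>1/n\}$. The probability of entering $O_n$ in one step is lower semicontinuous in $s$. The sets on which it exceeds $1/n$ form an increasing open cover of $\mathcal C$. So some $O_n$ is entered with probability at least $1/n$ from all of $\mathcal C$.

On this $O_n$ the covariance of $(z,z',\eta,\eta')$ is bounded and uniformly positive definite. The next-step laws thus have a common component that gives $\mathcal C$ positive mass. Hence the kernel $\Pi$ of the chain $(s_{t_j})$ satisfies Doeblin's condition in two steps. Its stationary law $\pi$ gives positive mass to regular states.

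*Step 2: blocks.* Let $\Xi_j=\sum_{t_j\le k<t_{j+1}}\xi_{k+1}$, and let $\Xi_j^*$ be the sum of the absolute values. Lemma 2 and (F2) give $\mathbb E[(\Xi_j^*)^2\mid\mathcal F_{t_j}]\le C$. The same bound holds for the initial block $\Xi_{-1}^*$ before $t_0$.

Start from $s\in\mathcal C$ on the edge. Almost surely $t_1<\infty$ and $d_\ell\ne\delta$ for all $\ell\ge1$. Along any sequence $(\tilde s,\sigma_w)\to(s,\sigma_c)$ with $\tilde s\in\mathcal C$, the time $t_1$ is therefore eventually unchanged. So $s_{t_1}$ converges almost surely. So does $\Xi_0$, which also converges in $L^1$ by the second-moment bound.

It follows that $\Pi$ preserves continuity, and that $\psi(s)=\mathbb E_s\Xi_0$, computed on the edge, is continuous. Define
$$\bar\xi=\pi(\psi),\qquad \chi=\sum_{n\ge0}\Pi^n(\psi-\bar\xi).$$
Then $\chi$ is continuous on $\mathcal C$. Put $\chi(s_\infty)=0$, and for general $\sigma_w$ set
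$$r(s)=\mathbb E_s[\Xi_0+\chi(s_{t_1})]-\chi(s)-\bar\xi .$$
This vanishes on the edge. By the convergence just shown and compactness, $\varepsilon=\sup_{\mathcal C}|r|\to0$ as $\sigma_w\to\sigma_c$.

*Step 3: the estimate.* The variables
$$\mathbf 1_{\{t_j<L\}}\big[\Xi_j-\bar\xi+\chi(s_{t_{j+1}})-\chi(s_{t_j})-r(s_{t_j})\big]$$
are martingale differences, with total variance at most $C\,\mathbb En_L$. Doob's inequality controls their partial sums. The terms in $\chi$ telescope, and those in $r$ contribute at most $\varepsilon n_L$.

The sums $\sum_{k\le\ell}\xi_k$ and $\sum_{j<n_\ell}\Xi_j$ differ by at most $\Xi_{-1}^*+\max_{j<n_L}\Xi_j^*$. Bounding the squared maximum by the sum of squares, this has second moment at most $C(1+\mathbb En_L)$. This proves Eq. (S5).

*Step 4: positivity.* Write $\bar\gamma$ and $\bar{\mathcal V}$ for the two constants. At a regular state, $(z,z',Wu,Wu')$ has a positive density, so $\Delta X-\Delta X'$ is unbounded. Since $g$ is bounded, $\Delta m-\Delta m'$ has positive variance there. Hence $\bar{\mathcal V}>0$.

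For $\bar\gamma$, start in $\mathcal C$ on the edge. Let $T$ be the first layer with $\|W\|\le e^{-K}$, a geometric time. Then $d_T\le2\sqrt Ne^{-K}$, and optional stopping gives $\mathbb EX_T\ge-C$. Thus $\mathbb E\gamma_T\ge K-C$.

The first visit at or after $T$ is $t_J$, where $J=n_T\le T$. Lemma 2 gives $\mathbb E\gamma_{t_J}\ge K-C$. The martingale of Step 3, with $T$ in place of $L$, gives $\mathbb E\gamma_{t_J}\le\bar\gamma\,\mathbb EJ+C$. The constants do not depend on $K$, so taking $K$ large shows $\bar\gamma>0$. ∎

### S5. Proof of Theorem 1

Set
$$v=\bar{\mathcal V}/(2\bar\gamma),\tag{S6}$$
and let $\mathcal E=\max_{\ell\le L}|\gamma_\ell-\bar\gamma n_\ell|$.

For every $k$ we have $\gamma_k=X_k-a-\ln d_k\ge X_k-a-C$. As $n_\ell$ is nonnegative and nondecreasing, this gives $\bar\gamma n_\ell\ge(M_\ell-a)_+-C-\mathcal E$.

Conversely, if $n_\ell>0$, let $k<\ell$ be the last visit to $\mathcal C$. Then
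$$\bar\gamma(n_\ell-1)\le\gamma_k+\mathcal E\le M_\ell-a-\ln\delta+\mathcal E.$$
So $|\bar\gamma n_\ell-(M_\ell-a)_+|\le C+\mathcal E$ for all $\ell\le L$.

Put $\mu_L=1+\mathbb EM_L$. Since $a\ge-\ln(2\sqrt N)$, Eq. (S5) now gives $\mathbb En_L\le C\mu_L$ when $\varepsilon$ is small. Therefore
$$\mathbb E\max_{\ell\le L}\Big(|\mathcal V_\ell-2v\gamma_\ell|+|\gamma_\ell-(M_\ell-a)_+|\Big)\le C\varepsilon\mu_L+C\mu_L^{1/2}.\tag{S7}$$
On the edge $\varepsilon=0$ and $\mu_L\le C\sqrt L$, which proves (a). Applying Lemma 2 after each visit also gives, on the edge,
$$\mathbb E\sum_{\ell<L}\varrho_\ell^\alpha\le C\sqrt L.\tag{S8}$$

For (b), we first show that $\mathbb EM_L\sim\mathbb E\max_{t\le L}(\sigma B_t+\lambda t)$, and that both tend to infinity. Pass to a subsequence on which $\lambda\sqrt L$ has a limit in $[-\infty,\infty]$.

- If the limit is finite, the claim follows from Eq. (S3).
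- If it is $+\infty$, both sides equal $\lambda L+O(\sqrt L)$.
- If it is $-\infty$, put $n=\lambda^{-2}$. For fixed $T$, Eq. (S3) gives $|\lambda|\,\mathbb EM_{\lfloor Tn\rfloor}\to\mathbb E\max_{t\le T}(\sigma B_t-t)$. Split the later layers into dyadic blocks and use $(y-c)_+\le y^4/c^3$:
$$\mathbb E\sup_{\ell>Tn}(X_\ell)_+\le\sum_{j\ge0}\frac{C(2^jTn)^2}{(2^jTn|\lambda|)^3}\le\frac C{T|\lambda|}.$$
Letting $T\to\infty$, both sides are asymptotic to $\sigma^2/(2|\lambda|)$.

Finally, $g$ is bounded, so $\mathbb E(X_L-X_L')^2=\mathbb E\mathcal V_L+O(1+\sqrt{\mathbb E\mathcal V_L})$. Equation (S7) gives Eq. (6). Equation (7) follows, using $\mathbb E\max_{t\le L}B_t=\sqrt{2L/\pi}$. ∎

### S6. Proof of Theorem 2

We use two published results.

- Square-integrable vector martingales started at zero form a tight sequence if the traces of their predictable brackets are tight with continuous limits [17, Theorem VI.4.13].
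- Two continuous martingales started at zero with vanishing cross-bracket are, on an enlarged space, independent Brownian motions evaluated at their respective brackets (Knight's theorem [13, Sec. V.1]). Its use for fourth-root limits follows Ref. [15].

(a) For $t\in[0,1]$, let $U^L_t$ be the increment of $m^0$ up to layer $\lfloor Lt\rfloor$, divided by $\sqrt L$. Let $Z^{L,i}_t$ be the increment of $m^i-m^0$, divided by $L^{1/4}$. Let $S^L$ be the running maximum of $U^L$.

By Eq. (5) and Doob's inequality, $\max_{\ell\le L}|X^i_\ell-X^0_\ell|$ has $L^2$ norm $O(L^{1/4})$. The running maxima of all the inputs agree to this accuracy. Applying Eq. (5) to each pair gives
$$\langle Z^{L,i}-Z^{L,j}\rangle_t=2v(S^L_t-a_{ij})_++o(1),\tag{S9}$$
where the supremum over $t$ of the error tends to zero in $L^1$. By polarisation, this determines all brackets of $Z^L$.

Equations (S4) and (S8) give
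$$\mathbb E\sup_t|\langle U^L,Z^{L,i}\rangle_t|\le CL^{-1/4},\qquad \mathbb E\sum|\Delta Z^{L,i}|^4\le CL^{-1/2}.$$
They also give $\mathbb E\langle Z^{L,i}\rangle_1^2\le C$, by (F2). The Burkholder–Rosenthal inequality then yields
$$\mathbb E\sup_t|Z^{L,i}_t|^4\le C.\tag{S10}$$

By Eqs. (S3) and (S9) the brackets are tight with continuous limits. So $(U^L,Z^L)$ is tight, and its jumps vanish. Let $(U,Z)$ be a subsequential limit and $S_t=\max_{t'\le t}U_{t'}$. The moment bounds let the martingale identities pass to the limit, for the components and for their products. Thus $(U,Z)$ is a continuous martingale with
$$\langle U\rangle_t=\sigma^2t,\qquad\langle U,Z^i\rangle=0,$$
$$\langle Z^i,Z^j\rangle_t=v\big[(S_t-a_{i0})_++(S_t-a_{j0})_+-(S_t-a_{ij})_+\big].$$

Apply Knight's theorem to $U$ and any linear combination of the $Z^i$. The combination is a Brownian motion independent of $U$, run with a clock determined by $U$. Given $U$, the vector $Z_1$ is therefore centred Gaussian with the displayed covariance.

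Since $\min(S,a)=S-(S-a)_+$, this is the covariance of the differences $\Psi_i-\Psi_0$ in Eq. (9), with $S=S_1$. That equation defines a valid covariance: $\min(S,a_{ij})=\int_0^S\mathbf 1_{\{a_{ij}>r\}}dr$, and $a_{ij}>r$ is an equivalence relation by the triangle inequality.

(b) Draw $x_1,\dots,x_p$ and their directions independently from $\nu$, and put $Y_i=L^{-1/4}(X_L^i-\int X_L\,d\nu)$. By Eq. (S10) and Jensen's inequality, $\mathbb EY_i^4\le C$. Given the network the $Y_i$ are independent and centred, so their average $\bar Y$ satisfies $\mathbb E\bar Y^2\le C/p$.

The inputs are almost surely distinct. Part (a), with $a_{ij}=0$ for $i\ne j$, gives the joint limit of $M_L/\sqrt L$ and the $Y_i-\bar Y$. Let $L\to\infty$ and then $p\to\infty$. We find that $(Y_1,Y_2)L^{1/4}/\sqrt{vM_L}$ converges to two independent standard Gaussians.

Now take the $\nu$-average of a bounded continuous function of the normalised walk. Its mean converges to the Gaussian average, and its second moment to the square of that average. It therefore converges in probability. The fourth-moment bound and $S>0$ allow the function $y^2$ to be treated by truncation. ∎

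### S7. Proof of Theorem 3

For one input the gradient is
$$\nabla_k=\big[\operatorname{diag}(\phi'(z_k))A_{k,L}^{\mathsf T}f\big]\otimes(h_{k-1},1).$$
Hence
$$R_k^{-1}|f\cdot u_L|\le|\nabla_k|\,e^{-(X_L-X_k)}\le\sqrt{N+1}\,G_k|f| .\tag{S11}$$
By Lemma 1(c), $\ln|\nabla_k|-(X_L-X_k)$ is tight.

Use Sec. S6 with $x_1$ as the reference input. The limit $U$ attains its maximum at an almost surely unique time $t^*\ne t$, which has the arcsine law [13]. So $\ell^*/L$ converges to $t^*$ jointly with the other variables.

*Before the peak.* On $\{t<t^*\}$ we have $S_1>S_t$. Given $U$, the increment of $Z^i-Z^j$ over $[t,1]$ is Gaussian with variance $2v(S_1-S_t)$, and is almost surely nonzero. For every $K$ and $i\ne j$, it follows that
$$\mathbb P\Big(k<\ell^*,\ \big|\ln|\nabla_k^i|-\ln|\nabla_k^j|\big|\le K\Big)\to0.$$
Thus $p_k\to1$ in probability on $\{k<\ell^*\}$.

*After the peak.* Work on $\{k\ge\ell^*\}$. We have $X_\ell\le M_\ell-2\eta\sqrt L$ for all $k-1\le\ell\le L$, outside an event whose limiting probability tends to zero with $\eta$. For the pair $(x_1,x_i)$, Eq. (5) and $\ln d_\ell=X_\ell-a-\gamma_\ell$ then give $d_\ell\le e^{-\eta\sqrt L}$ on this range, outside an event of vanishing probability.

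By Markov's inequality and a union bound, $R_\ell,G_\ell\le L^C$ for all $\ell\le L$ with probability tending to one. Expand the product $A'_{k,L}$ in the differences $A_\ell'-A_\ell$, and bound each unperturbed stretch by its $G$. This gives
$$e^{-(X_L-X_k)}\|A'_{k,L}-A_{k,L}\|\le G_k\Big[\prod_{\ell=k+1}^L(1+G_\ell R_\ell^2d_{\ell-1})-1\Big]\to0 .$$
The remaining factors $\phi'(z_k)$ and $h_{k-1}$ differ between the two inputs by at most $R_kd_{k-1}$. The lower bound in Eq. (S11) gives the second limit in Eq. (11), and hence $p_k\to p$ in probability on $\{k\ge\ell^*\}$. ∎

### S8. Existence of the edge

Here we fix $\sigma_w,\sigma_b$ and let $N\to\infty$, using the exact chain of Ref. [4]. Let $Q$ be the conditional variance of a pre-activation and $r$ its correlation with the perturbation. Write $z=\sqrt Q\zeta$, and let $\eta$ be a standard Gaussian having correlation $r$ with the standard Gaussian $\zeta$. Put $V(Q)=\mathbb E\phi(z)^2$ and $P(Q)=\mathbb E\phi'(z)^2$.

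By the law of large numbers, uniformly on the compact range of $(Q,r^2)$, the transition converges to the continuous map
$$Q_+=\sigma_w^2V+\sigma_b^2,\qquad r_+^2=\frac{\sigma_w^2r^2(\mathbb E\phi\phi'\zeta)^2}{Q_+\,[(1-r^2)P+r^2\,\mathbb E\phi'^2\zeta^2]} .$$
Since $\phi'^2$ decreases with $|\zeta|$, we have $P\ge\mathbb E\phi'^2\zeta^2$. Cauchy–Schwarz then gives $r_+^2\le r^2\sigma_w^2/(\sigma_w^2+\sigma_b^2)$. Also $Q_+$ increases with $Q$ while $Q_+/Q$ strictly decreases, so there is a unique, globally attracting fixed point $q^*$. Every limit of the stationary laws is invariant under this map, and hence is the point mass at $(q^*,0)$.

The step is $\frac12\ln(\sigma_w^2N^{-1}\sum_j\phi'(z_j)^2\eta_j^2)$. It is uniformly integrable, by $\ln y\le y$ from above and Jensen's inequality from below. Therefore $\lambda\to\frac12\ln(\sigma_w^2P(q^*))$.

This limit is negative for $\sigma_w<1$. It is positive for large $\sigma_w$, because $P(q^*)\ge c/\sqrt{1+\sigma_w^2+\sigma_b^2}$ with an absolute $c$. By the continuity in Lemma 1(a), $\lambda$ has a zero for every sufficiently large $N$. ∎
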